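# Iteratively reweighted adaptive lasso with long ARCH weights: spurious integration, exact bias and its correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted lasso estimators for conditionally heteroscedastic time series need a volatility estimate. A convenient one is a long ARCH model fitted by unpenalised non-negative least squares. The consequences of this choice are determined for orders $l_n$ up to $n^{1-\eta}$, where $n$ is the sample size and $\eta>0$ is arbitrary. The fit has a sharp transition at $l_n=c^*\sqrt n$, with $c^*=\sqrt{2\pi}$ for independent errors. Beyond it, the fitted intercept is exactly zero and the fitted persistence tends to one, although the volatilities remain consistent. The reweighted adaptive lasso has a bias equal to a skewness vector times the number of active ARCH lags, divided by $n$. Unless this vector vanishes, the oracle property holds if and only if $l_n=o(\sqrt n)$, and root-$n$ consistency fails when $l_n/\sqrt n\to\infty$. Further iterations do not help. A correction without tuning parameters restores the oracle distribution over the whole range.

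## 1 Introduction

The adaptive lasso of Zou (2006) becomes more efficient under heteroscedasticity when the observations are weighted, see Wagener and Dette (2013). For time series, Ziel (2016) proposed to alternate between a weighted adaptive lasso and a volatility fit. He concluded, under a high-level accuracy condition on that fit, that two iterations are as good as knowing the volatility.

For the volatility step he recommends a power-ARCH model estimated by non-negative least squares (NNLS). No penalty is used, because the sign constraints already produce zeros. In his electricity application, 700 lags of each series are fitted to about 31,000 observations, which is roughly $4\sqrt n$ lags. We ask how many lags this step can carry, and what happens to the lasso when it is given more.

Existing theory does not answer this. Meinshausen (2013) and Slawski and Hein (2013) prove error bounds which show that NNLS can regularise itself. Subba Rao (2006) obtains convergence rates for a least squares ARCH fit of growing order. Sharpnack and Kolar (2014) establish oracle properties when the variance model has its own penalty. Limit distributions under sign constraints are available in fixed dimension, see Francq and Zakoïan (2007) for GARCH models and Lee et al. (2026) for general losses.

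Feasible weighting can be fully efficient even with a nonparametric variance model (Carroll, 1982; Robinson, 1987). It is also known that correlation between estimated weights and errors creates a higher-order bias (Altonji and Segal, 1996; Newey and Smith, 2004). The closest result to ours is that of Cattaneo et al. (2019). For independent data and an unconstrained linear first step with $O(\sqrt n)$ covariates, they show that a bias enters the limit distribution of a two-step estimator, and they remove it by the jackknife.

We treat a constrained first step, dependent data with polynomial tails, and orders far beyond $\sqrt n$. The constraints change the answer. Superfluous coefficients cannot cancel, so they accumulate until they have used up the intercept. This gives a spurious integrated ARCH fit in a stationary model, whereas the familiar explanations of that effect rely on neglected parameter changes (Lamoureux and Lastrapes, 1990; Mikosch and Stărică, 2004). Past the transition, the bias of the lasso grows only like the square root of a logarithm. We determine it up to $o_P(n^{-1/2})$ and show that it can be read off from the number of non-zero NNLS coefficients.

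Sections 2 and 3 give the model and the algorithm. Section 4 contains the results and Section 5 some examples. Section 6 concludes, and the proofs are in the appendix.

## 2 The underlying time series model

Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d. with natural filtration $(\mathcal F_t)$. Let $Z_t$ be a function of $\zeta_t$ with mean zero and variance one. We consider

$$Y_t=\sum_{j=1}^{p_n}X_{j,t}\beta^0_j+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,$$

with $\mathcal F_{t-1}$-measurable covariates. These may include a constant and lags of $Y_t$. The first $q$ coefficients are fixed and non-zero, and the others vanish. We write $\beta(1)$ for the first $q$ coordinates of $\beta$, and $X_t=(X_{1,t},\dots,X_{q,t})^\top$.

Fix $\delta\in[1,2]$ and put $\gamma=E|Z_t|^\delta$, $x_t=|\varepsilon_t|^\delta$ and $h_t=\gamma\sigma_t^\delta$. The errors follow the power-ARCH($\infty$) equation

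$$h_t=a_0+\sum_{k\ge1}a_kx_{t-k},\qquad a_0>0,\quad a_k\ge0,\quad \rho=\sum_{k\ge1}a_k<1 .$$

We take its causal stationary solution, which has mean $\mu=Ex_t=a_0/(1-\rho)$. The number $\rho$ is the persistence.

Set $y_t=x_t-\mu$, $u_t=x_t-h_t$ and $s^2=Eu_t^2$. Then $u_t$ is a martingale difference and $y_t=\sum_ka_ky_{t-k}+u_t$. The normalised autocovariances $T_j=\operatorname{Cov}(y_0,y_j)/s^2$ depend only on $(a_k)_{k\ge1}$. By the moving average representation and the spectral density of $y_t$, the matrix $T=(T_{j-k})$ satisfies

$$T_j\ge0,\qquad T_0\ge1,\qquad \sum_jT_j=(1-\rho)^{-2},\qquad \tfrac14I\le T\le(1-\rho)^{-2}I. \tag{1}$$

## 3 Estimation algorithm

The data are observed for $-l_n<t\le n$, and the first $l_n$ time points serve as initial values. Sums over $t$ run from $1$ to $n$ unless stated otherwise. Given a tuning parameter $\lambda_n$ and penalty weights $v_{n,j}$, the algorithm of Ziel (2016) with the NNLS volatility step reads as follows.

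> 1. Set $\hat h_t=1$ for all $t$, and $i=1$.
> 2. Let $\beta^{[i]}$ minimise $\sum_t\hat h_t^{-2/\delta}\big(Y_t-\sum_jX_{j,t}\beta_j\big)^2+\lambda_n\sum_jv_{n,j}|\beta_j|$.
> 3. Compute the residuals $\hat\varepsilon_t$ and $\hat x_t=|\hat\varepsilon_t|^\delta$.
> 4. Choose $\hat a_0,\dots,\hat a_{l_n}\ge0$ to minimise $\sum_t(\hat x_t-\hat h_t)^2$, where now $\hat h_t=\hat a_0+\sum_{k=1}^{l_n}\hat a_k\hat x_{t-k}$.
> 5. Stop, or increase $i$ by one and return to step 2.

Let $\hat d=\#\{k\ge1:\hat a_k>0\}$ be the number of active lags. For $i\ge2$ we propose to correct the selected coefficients by

$$\check\beta^{[i]}=\beta^{[i]}+\frac{\hat d}{n}\hat\chi,\qquad 
\hat\chi=\frac2\delta\bigg(\frac1n\sum_t\frac{\hat\varepsilon_t|\hat\varepsilon_t|^\delta}{\hat h_t^{1+1/\delta}}\bigg)\bigg(\sum_t\frac{\hat X_t\hat X_t^\top}{\hat h_t^{2/\delta}}\bigg)^{-1}\sum_t\frac{\hat X_t}{\hat h_t^{1/\delta}}. \tag{2}$$

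Here $\hat X_t$ is the vector of selected covariates, and $\hat d$, $\hat\varepsilon_t$ and $\hat h_t$ belong to the volatility fit that supplied the weights. Coefficients that were not selected stay zero.

## 4 Asymptotics of the algorithm

The limits are described by an infinite Gaussian version of NNLS. Let $(g_k)_{k\in\mathbb Z}$ be a centred Gaussian sequence with covariance $T$. For $\theta\ge0$, let $U^\theta$ solve

$$U_k\ge0,\qquad (TU)_k\ge g_k-\theta,\qquad U_k\big((TU)_k-g_k+\theta\big)=0\qquad(k\in\mathbb Z).$$

Lemma 1 shows that there is a unique solution of at most polynomial growth, and that it is stationary. Define

$$m(\theta)=EU_0^\theta,\qquad e(\theta)=E\big[U_0^\theta(TU^\theta)_0\big],\qquad \kappa(\theta)=P(U_0^\theta>0),\qquad c^*=\frac{1-\rho}{m(0)} .$$

Let $\theta_n$ be the smallest $\theta\ge0$ with $l_nm(\theta)\le(1-\rho)\sqrt n$. Thus $\theta_n=0$ exactly when $l_n\le c^*\sqrt n$. Put

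$$d_n=l_n\kappa(\theta_n),\qquad \omega_n=1-\rho-\frac{l_nm(\theta_n)}{\sqrt n}=(1-\rho)\Big(1-\frac{l_n}{c^*\sqrt n}\Big)^+ .$$

For the mean equation we need

$$J=E\frac{X_tX_t^\top}{\sigma_t^2},\qquad \chi=\frac2\delta\,\frac{E(Z_t|Z_t|^\delta)}{E|Z_t|^\delta}\;J^{-1}E\frac{X_t}{\sigma_t}.$$

We make the following assumptions.

- **(a)** The $a_k$ decay at least geometrically, and $|Z_t|$ is not constant. If $\delta=1$, then $|Z_t|$ has a finite moment of some negative order.
- **(b)** $E|\varepsilon_t|^{r\delta}+E\|X_t\|^{r\delta}<\infty$ for some $r>4$.
- **(c)** $X_t$ is a fixed function of $(\zeta_{t-1},\zeta_{t-2},\dots)$ and $EX_tX_t^\top$ is positive definite. Moreover, $E\|X_t-E(X_t\mid\zeta_{t-1},\dots,\zeta_{t-j})\|$ decays geometrically in $j$.
- **(d)** $\log p_n=O(\sqrt n)$ and $\max_{j\le p_n}n^{-1}\sum_tX_{j,t}^4=O_P(1)$.
- **(e)** $\lambda_n=o(\sqrt n)$, $\max_{j\le q}v_{n,j}=O_P(1)$, and $n^{-3/4}\lambda_n\min_{j>q}v_{n,j}\to\infty$ in probability.
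- **(f)** $(\log n)^3\le l_n\le n^{1-\eta}$ for some $\eta>0$.

Assumption (a) covers ARCH and GARCH models of finite order. Assumption (b) is slightly stronger than the fourth moment of $x_t$ used for least squares estimation of a fixed ARCH model. For (e), suppose that a pilot estimator has maximal coordinate error $O_P(n^{-\nu})$. Then $v_{n,j}=|\beta_{\mathrm{init},j}|^{-\tau}$ with $\tau>1/(4\nu)$ and $\lambda_n=\sqrt n/\log n$ is a valid choice.

The first theorem describes the volatility step.

**Theorem 1.** *Under (a) to (f) there are $\nu>0$ and $c_0>0$ such that, uniformly over the iterations $i\ge1$,*

$$\sum_{k=1}^{l_n}\hat a_k=\min\Big\{1,\ \rho+m(0)\frac{l_n}{\sqrt n}\Big\}+O_P(n^{-\nu}),\qquad \hat a_0=\mu\omega_n+O_P(n^{-\nu}),$$

$$\hat d=d_n+O_P(n^{1/2-\nu}),\qquad \sum_t(\hat h_t-h_t)^2=s^2\,l_n\,e(\theta_n)+O_P(n^{1/2-\nu}).$$

*With probability tending to one, $\hat h_t\ge c_0h_t$ for all $1\le t\le n$. If $\liminf l_n/\sqrt n>c^*$, then $P(\hat a_0=0)\to1$.*

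The second theorem gives the effect on the lasso.

**Theorem 2.** *Under (a) to (f), with probability tending to one, $\operatorname{sign}\beta^{[i]}=\operatorname{sign}\beta^0$ for all $i\ge1$. Uniformly in $i\ge2$,*

$$\sqrt n\big(\beta^{[i]}(1)-\beta^0(1)\big)=J^{-1}\frac1{\sqrt n}\sum_t\frac{X_tZ_t}{\sigma_t}-\frac{d_n}{\sqrt n}\,\chi+o_P(1). \tag{3}$$

*Consequently, for $i\ge2$:*

1. *The left side of (3) converges in distribution to $N(0,J^{-1})$ if and only if $\chi=0$ or $l_n=o(\sqrt n)$.*
2. *If $l_n/\sqrt n\to\infty$, then*
$$\sqrt{\frac{n}{\log(l_n^2/n)}}\,\big(\beta^{[i]}(1)-\beta^0(1)\big)\to-(1-\rho)\sqrt{T_0}\;\chi\quad\text{in probability}.$$
3. *In all cases, $\sqrt n\big(\check\beta^{[i]}(1)-\beta^0(1)\big)$ converges in distribution to $N(0,J^{-1})$.*

The law $N(0,J^{-1})$ is the limit for weighted least squares with known support and known volatilities. Since (3) is uniform in $i$, no stopping rule among the reweighted iterates removes the bias.

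The mechanism is as follows. Below the transition, a superfluous lag receives an average coefficient $m(0)/\sqrt n$, and the intercept decreases to preserve the mean. At $l_n=c^*\sqrt n$ the intercept reaches zero. From then on, the Lagrange multiplier of its sign constraint acts as a lasso penalty of size $\theta_n$ on the lags. The fit then resembles least squares over a simplex, for which a change of rate at $\sqrt n$ is known from convex aggregation (Tsybakov, 2003). Each active lag lets $\hat h_t$ absorb a little of $u_t$, and under skewness $u_t$ is correlated with $\varepsilon_t$.

Lemma 2 gives the orders

$$\frac{d_n}{\sqrt n}\asymp(1+\theta_n)\min\Big\{\frac{l_n}{\sqrt n},1\Big\},\qquad \frac{l_ne(\theta_n)}{\sqrt n}\asymp\frac{1}{1+\theta_n}\min\Big\{\frac{l_n}{\sqrt n},1\Big\}. \tag{4}$$

If $l_n/\sqrt n\to\infty$, it gives more precisely

$$\theta_n\sim\sqrt{T_0\log(l_n^2/n)},\qquad d_n\sim(1-\rho)\sqrt n\,\theta_n. \tag{5}$$

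So the in-sample volatility error is largest for orders proportional to $\sqrt n$. A much longer model estimates the volatility better, but if $\chi\ne0$ it makes the estimate of $\beta^0$ worse.

For bounded errors the proof also yields $\max_t|\hat h_t-h_t|=O_P(n^{-\nu})$. Hence even uniform accuracy of the weights at a polynomial rate does not by itself imply the oracle limit. This qualifies the use of accuracy conditions such as assumption (i) of Ziel (2016). His bound for the term $B_3$ takes the weight error out of a sum of martingale differences. The bias in (3) is what this step misses when the weights depend on the whole sample.

## 5 Applications to AR-ARCH type models

### 5.1 Errors without ARCH effects

If $a_k=0$ for all $k\ge1$, then $T=I$ and $U_k^\theta=(g_k-\theta)^+$. With the standard normal density $\phi$ and distribution function $\Phi$,

$$\kappa(\theta)=1-\Phi(\theta),\qquad m(\theta)=\phi(\theta)-\theta\kappa(\theta),\qquad c^*=\sqrt{2\pi}.$$

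So $\sqrt{2\pi n}$ lags make independent noise look like an integrated ARCH process. The function $e(\theta)=E((g_0-\theta)^+)^2$ is a convolution of log-concave functions, and $e'=-2m$. Hence $e/m$ is non-increasing, and the limiting volatility error peaks at the transition.

Consider the location model $Y_t=\beta^0+\sigma Z_t$ with $\delta=2$, where $\chi=\sigma EZ_t^3$. The table lists limits computed from the theorems. Its last column is the coverage of the interval $\beta^{[i]}\pm1.96\,\sigma/\sqrt n$ for $i\ge2$ and $EZ_t^3=1$. After the correction (2), the limiting coverage is 0.95 in every row.

| $l_n/\sqrt n$ | $\theta_n$ | $\sum_{k\ge1}\hat a_k$ | $\sum_t(\hat h_t-h_t)^2/(s^2\sqrt n)$ | $\hat d/\sqrt n$ | coverage |
|---|---|---|---|---|---|
| 1.00 | 0 | 0.40 | 0.50 | 0.50 | 0.92 |
| 2.51 | 0 | 1 | 1.25 | 1.25 | 0.76 |
| 5.06 | 0.5 | 1 | 1.06 | 1.56 | 0.66 |
| 12.0 | 1 | 1 | 0.90 | 1.90 | 0.52 |
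| 118 | 2 | 1 | 0.68 | 2.68 | 0.24 |

### 5.2 AR-GARCH models

Let $Y_t$ be a causal autoregression with a non-zero intercept and finitely many non-zero lags. Let its errors be power-GARCH, satisfying (a) and the moment condition in (b). Then (c) holds, and so does (d) if the candidates are the constant and $O(n)$ consecutive lags.

The coordinate of $E(X_t/\sigma_t)$ belonging to the constant is positive. Therefore $\chi\ne0$ exactly when $E(Z_t|Z_t|^\delta)\ne0$. For symmetric innovations, the uncorrected algorithm has the oracle property at every order allowed by (f). In particular, the leading bias is absent from experiments with Gaussian innovations.

For the transition point, Lemma 2 gives

$$(1-\rho)\sqrt{2\pi T_0}\;\le\;c^*\;\le\;\frac1{1-\rho}\sqrt{\frac{2\pi}{T_0}}.$$

## 6 Summary and Conclusion

An unpenalised NNLS fit estimates the volatility consistently at almost linear orders. From $c^*\sqrt n$ lags on, however, its persistence tends to one regardless of the true value. The reweighted lasso inherits the bias $-\hat d\chi/n$, which (2) removes using quantities the algorithm has already computed.

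The results are asymptotic, and no simulation evidence is offered. They assume a fixed number of relevant covariates and a univariate volatility equation with geometric decay. The proofs use $T_j\ge0$, which can fail for cross-covariances, so the multivariate case needs a further argument. Orders proportional to $n$ also remain open.

## 7 Appendix

Write $l=l_n$. We decrease $\eta$ so that $\eta\le1/2$ and $1/r<(1-\eta)/4$, and we set

$$L=\lceil\log^2n\rceil,\qquad B=\lceil2n^{1-\eta}\rceil\ge l+L,\qquad \mathcal K=\{2L+1,\dots,l\}.$$

The constants $C$ and $\nu>0$ may change from line to line. A bound $O(n^{-K})$ is meant for every fixed $K$. An event holds with *overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$.

We write $A\prec b_n$, or $A=O_\prec(b_n)$, if $|A|\le(\log n)^Cb_n$ with probability tending to one, simultaneously for all values of the free indices. We write $A=o_*(b_n)$ if $A\prec n^{-\nu}b_n$ for some $\nu>0$. Finally,

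$$\|V\|_{n,p}=\Big(\frac1n\sum_t|V_t|^p\Big)^{1/p},\qquad (w*V)_t=\sum_{k=1}^lw_kV_{t-k}.$$

### 7.1 The limit problem

By (a) there is $z_0>1$ with $\sum_{k\ge1}a_kz_0^k<1$. Hence $T_j$ decays geometrically.

**Lemma 1.** *For each sequence $f$ of at most polynomial growth there is a unique such sequence $U=U(f)$ with*

$$U\ge0,\qquad S:=TU-f\ge0,\qquad U_kS_k=0\quad\text{for all }k.$$

*The map $f\mapsto U(f)$ commutes with shifts. With $W=U-S$ we have $U=W^+\le f^+/T_0$ and $W\le f$. For some $\varrho<1$,*

$$|W_k(f)-W_k(f')|\le C\sum_j\varrho^{|j-k|}|f_j-f_j'|. \tag{6}$$

*Proof.* Let $A=I-(1-\rho)^2T$. The solutions are the fixed points of $U\mapsto(AU+(1-\rho)^2f)^+$. By (1), $A$ has norm less than one on $\ell^2$.

For the weighted norm $(\sum_k\varrho^{2|k|}U_k^2)^{1/2}$, Schur's test shows that the norm of $A$ increases by at most $\sum_j|A_j|(\varrho^{-|j|}-1)$. For $\varrho$ close to one, the map is therefore a contraction in the weighted space. This gives existence, uniqueness and (6) for $k=0$. Uniqueness gives shift equivariance, and hence (6) for all $k$.

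If $U_k>0$, then $f_k=(TU)_k\ge T_0U_k\ge W_k$. If $U_k=0$, then $W_k=f_k-(TU)_k\le f_k$. ∎

Let $W^\theta=W(g-\theta)$ and $Q(\theta)=P(g_0>\theta)$.

**Lemma 2.** *Uniformly in $\theta\ge0$, the following hold.*

1. *The function $m$ is continuous, and $(1-\rho)^2E(g_0-\theta)^+\le m(\theta)\le E(g_0-\theta)^+/T_0$. Moreover, $m(\theta)\asymp Q(\theta)/(1+\theta)$ and $e(\theta)\asymp Q(\theta)/(1+\theta)^2$.*
2. *$\kappa(\theta)=E(g_0U_0^\theta)=e(\theta)+\theta m(\theta)$.*
3. *$P(|W_0^\theta|\le z)\le Cz\,Q(\theta)\log n+O(n^{-K})$ for $0<z\le1/\log n$.*

Part 2 is a stationary version of the degrees-of-freedom identity of Meyer and Woodroofe (2000).

*Proof.* 1. Continuity follows from (6). The two bounds on $m$ follow by taking expectations in $T_0U_0\le(g_0-\theta)^+\le(TU)_0$. By Cauchy–Schwarz and complementarity,

$$m(\theta)^2/Q(\theta)\le EU_0^2\le e(\theta)=E\big[U_0(g_0-\theta)\big]\le E\big((g_0-\theta)^+\big)^2 .$$

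The orders now follow from the usual Gaussian tail estimates.

2. Let $\mathbf e$ be the unit vector at the origin. Write $g=g^\perp+\xi T\mathbf e$, where $\xi=g_0/T_0$ is independent of $g^\perp$. Given $g^\perp$, the coordinate $U_0$ is a non-negative Lipschitz function of $\xi$.

If $U_0>0$ and $|z|<U_0$, adding $zT\mathbf e$ to $f$ changes the solution to $U+z\mathbf e$. So the derivative in $\xi$ equals $1\{U_0>0\}$ almost everywhere. Gaussian integration by parts gives $E(g_0U_0)=P(U_0>0)$. Complementarity gives the second equality.

3. Fix $(f_j)_{j\ne0}$. Let $U^\circ$ be the solution for $f_0=0$, and put $z^*=(TU^\circ)_0\ge0$. If $f_0\le z^*$, then $U^\circ$ is still the solution and $W_0=f_0-z^*$.

Suppose that $f_0>z^*$. Then $U-U_0\mathbf e$ is the solution for the sequence with entries $f_j-U_0T_j$ at $j\ne0$ and entry zero at the origin. By (6), $|(T(U-U_0\mathbf e))_0-z^*|\le CU_0$. Hence $f_0\le(TU)_0\le z^*+CU_0$. In both cases $|f_0-z^*|\le C|W_0|$.

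Given the other coordinates, $g_0$ is Gaussian with variance at least $1/4$, by (1). For a standard normal $\xi$, the Mills ratio bound gives

$$P(|\xi-x|\le Cz)\le C'z\log n\;P(\xi>x)\qquad\text{for }x\le\log n.$$

For $x>\log n$ the left side is $O(n^{-K})$. Apply this conditionally, and use $P(g_0-\theta>z^*)\le Q(\theta)$. ∎

Parts 1 and 2 imply (4) and (5), since $\log m(\theta)\sim-\theta^2/(2T_0)$. They also give

$$\theta_n=O(\sqrt{\log n}),\qquad lQ(\theta_n)=O(\sqrt{n\log n}). \tag{7}$$

### 7.2 Localisation and concentration

Call a stationary array $V_t=V_{n,t}$ *local* if it is a function of $\zeta_{t-L+1},\dots,\zeta_t$ with $EV_t^4\le C$ and $|V_t|\le Cn^{(1-\eta)/4}$. Put

$$\Xi_t=X_tZ_t/\sigma_t,\qquad \psi_t=\delta|\varepsilon_t|^{\delta-1}\operatorname{sign}(\varepsilon_t)X_t .$$

Let $V_t$ be any coordinate of

$$y_t,\quad u_t,\quad \min(x_t,1),\quad \psi_t,\quad \Xi_t,\quad \Xi_t/h_t,\quad \Xi_t/h_t^2,\quad X_t/\sigma_t,\quad Z_t,\quad |Z_t|^\delta .$$

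Each has a finite $r$-th moment. We construct a local version $\tilde V_t$ with the same mean, a bounded $r$-th moment and $|\tilde V_t|\le Cn^{1/r}$, such that

$$\max_{|t|\le n}|V_t-\tilde V_t|\prec n^{-3/4},\qquad E|V_t-\tilde V_t|^p=O(n^{p/r-1})\quad(1\le p\le4). \tag{8}$$

Run the ARCH recursion with all values of $x$ before time $t-j$ set to zero. The mean error $\epsilon_j$ in $h_t$ satisfies $\epsilon_j=\sum_{k\ge1}a_k\epsilon_{j-k}$, with $\epsilon_j=\mu$ for $j<0$. By induction, $\epsilon_j\le\mu z_0^{-j}$. Together with (c), this approximates $(h_t,X_t)$ in $L^1$, up to $O(n^{-K})$, by a function of $\zeta_{t-L+1},\dots,\zeta_{t-1}$.

Each $V_t$ is Lipschitz in $(h_t,X_t)$ on $h_t\ge a_0$, with a constant that is polynomial in $h_t$, $\|X_t\|$ and $|Z_t|$. Now clip $V_t$ at $\pm n^{1/r}$, take the conditional expectation given $\zeta_{t-L+1},\dots,\zeta_t$, and add a constant to restore the mean.

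With probability tending to one, clipping changes no value with $|t|\le n$. Its $p$-th moment error is $O(n^{p/r-1})$. By the approximation above and Markov's inequality, conditioning changes the clipped variable by $O(n^{-K})$ in $L^1$. The added constant is $O(n^{1/r-1})$. This proves (8).

Hölder's inequality with $p=4/3$ gives, for any two processes of the list,

$$E\tilde V_t\tilde V'_{t'}=EV_tV'_{t'}+O(n^{-1/2}). \tag{9}$$

We use Bernstein's inequality through the colouring argument of Janson (2004). Suppose that each of a family of centred summands shares innovations with at most $CL$ others. Then the family splits into $O(L)$ independent subfamilies, so w.o.p.

$$|\text{sum}|\le(\log n)^C\big(\sqrt{\text{sum of variances}}+\text{uniform bound on the summands}\big). \tag{10}$$

**Lemma 3.** *Let $V,V',M$ be local and let $M$ be centred.*

1. *For $0\le j,k\le l$ and deterministic $I\subset\{1,\dots,n\}$, w.o.p.*
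$$\Big|\sum_{t\in I}\big(V_{t-j}V'_{t-k}-EV_{t-j}V'_{t-k}\big)\Big|\le(\log n)^C\sqrt{|I|+B}.$$
2. *Uniformly in $w\in\mathbb R^l$,*
$$\frac1{\sqrt n}\sum_t|V_t|(w*M)_t^2\prec\sqrt n\|w\|_2^2+\|w\|_1^2 .$$
3. *Uniformly in $w\in\mathbb R^l$,*
$$\frac1n\sum_t\big\{V_t(w*M)_t^2-E[V_t(w*M)_t^2]\big\}\prec\|V\|_\infty n^{-\eta/2}\|w\|_2^2 .$$

*Proof.* Part 1 is (10). For the other parts, Parseval's identity gives, for an interval $I$,

$$\sum_{t\in I}(w*M)_t^2\le\|w\|_2^2\,\sup_{|z|=1}\Big|\sum_{t\in I-\{1,\dots,l\}}M_tz^t\Big|^2. \tag{11}$$

The supremum is controlled by (10) on a grid of mesh $n^{-3}$.

2. The lags $k\le L$ contribute at most

$$\sqrt n\|w\|_2^2\cdot\frac1n\sum_t\sum_{k\le L}|V_t|M_{t-k}^2,$$

and the last factor has mean $O(L)$. So assume that $w$ is supported on $k>L$. Write $M=M^{(1)}+M^{(2)}$, where $M^{(1)}$ is $M$ clipped at $\pm n^{1/8}$ and recentred.

The variables $|V_t|M^{(1)}_{t-j}M^{(1)}_{t-k}$ are bounded by $C\sqrt n$. Their variances are bounded, because $V_t$ is independent of the other two factors. By (10), their sums deviate from the mean by $O_\prec(\sqrt n)$, which contributes $O_\prec(\|w\|_1^2)$. The matrix of their means has bounded entries and bandwidth $L$, so it contributes at most $CL\sqrt n\|w\|_2^2$.

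Finally, $M^{(2)}$ has variance $O(n^{-1/4})$. By (10) and (11), $\sum_t(w*M^{(2)})_t^2\prec n^{3/4}\|w\|_2^2$. Since $|V_t|\le Cn^{1/4}$, part 2 follows.

3. Split $\{1,\dots,n\}$ into blocks of length $B$, the last possibly shorter. By (10) and (11), the matrix of the quadratic form of one block has norm at most $R=(\log n)^C\|V\|_\infty B$ w.o.p. Setting it to zero otherwise changes its mean by $\|V\|_\infty O(n^{-K})$. Blocks of equal parity are independent.

For $N$ independent centred symmetric $l\times l$ matrices of norm at most $2R$, the norm of the sum exceeds $x$ with probability at most $2l\exp(-x^2/(32NR^2))$ (Tropp, 2012, Theorem 1.3). Taking $N=O(n/B)$ proves part 3. ∎

### 7.3 The lag scores

Let $V_t$ be a fixed linear combination of $u_t$ and the coordinates of $\Xi_t/h_t$, with $EV_tu_t=0$. It is a martingale difference. For $k\in\mathcal K$ put

$$G_k=\frac1{s^2\sqrt n}\sum_t\tilde u_t\tilde y_{t-k},\qquad H_k=\frac1{\sqrt n}\sum_t\tilde V_t\tilde y_{t-k},$$

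and set $G_k=0$ for all other integers $k$. By Lemma 3, $G_k\prec1$ and $H_k\prec1$.

From now on $U$, $S$ and $W$ belong to $f=G-\theta_n$. By Lemma 1, $U$ is supported in

$$\mathcal N=\{k\in\mathcal K:G_k\ge\theta_n-1/\log n\}.$$

**Lemma 4.** *We have $|\mathcal N|\prec\sqrt n$, and hence $\|U\|_1\prec\sqrt n$ and $\|U\|_2\prec n^{1/4}$. Up to errors $o_*(\sqrt n)$,*

$$\sum_kU_k=lm(\theta_n),\qquad \sum_kU_kG_k=d_n,\qquad \sum_kU_kH_k=0,\qquad U^\top TU=le(\theta_n).$$

*For every sufficiently small $\nu>0$ and either sign, $\#\{k\in\mathcal K:W_k>\pm n^{-\nu}\}=d_n+o_*(\sqrt n)$.*

*Proof.* We combine blocking with Gaussian approximation, as Xiao and Wu (2014) do for maxima of sample autocovariances.

We use Theorem 1.1 of Zaitsev (1987) in its coupling form. Consider a sum of independent centred vectors in $\mathbb R^N$, each of norm at most $R$. For any $z>0$, it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $z$ with probability at most

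$$C_1N^{5/2}\exp\big(-z/(C_2N^{5/2}R)\big).$$

The constants are absolute.

*Coupling.* Let $I\subset\mathcal K$ have $O(L)$ elements, and consider $(G_k,H_k)_{k\in I}$. Divide time into blocks of length $\lceil n^{1-\eta/2}\rceil$, separated by gaps of length $B$. The block contributions are centred and independent, and $O(n^{1-\eta/2})$ time points are left over.

By Lemma 3, each block contribution and the total left-over contribution have norm at most $(\log n)^Cn^{-\eta/4}$ w.o.p. Set a block contribution to zero when it violates this bound, and recentre it. Means and covariances change by $O(n^{-K})$. Zaitsev's theorem then gives a Gaussian coupling with error $O(n^{-\eta/8})$ w.o.p.

To identify the covariance, consider two summands at times $t'<t$. For given $t$, their covariance vanishes for all but $O(L)$ values of $t'$. For the remaining values it would vanish if the factor $\tilde u_t$ or $\tilde V_t$ were replaced by the martingale difference $u_t$ or $V_t$. By (8) with $p=4$, it is therefore $O(n^{-\nu})$. The terms with $t'=t$ factorise, because the lags exceed $L$. So, up to $O(n^{-\nu})$,

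$$\operatorname{Cov}(G_j,G_k)=T_{j-k},\qquad \operatorname{Cov}(G_j,H_k)=0,\qquad \operatorname{Cov}(H_j,H_k)=s^2EV_t^2\,T_{j-k},$$

and the same holds for the sum of the blocks.

Since $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$, we may give the Gaussian vector exactly these covariances, with a coupling error $n^{-\nu}$ w.o.p. If $I$ consists of two intervals at distance greater than $L$, we may also make its two parts independent. All bounds are uniform in $I$.

Let $P_n=P(g_0\ge\theta_n-2/\log n)$. By (7), $lP_n=O(\sqrt{n\log n})$. The coupling gives $E|\mathcal N|\le lP_n+o(1)$, which proves the first claim.

*A law of large numbers over the lags.* Let $F=F_n:\mathbb R^3\to[-1,1]$ be deterministic and 1-Lipschitz, and let it vanish when its first argument is at most $-1/\log n$. We claim that

$$\sum_{k\in\mathcal K}F(W_k,G_k,H_k)=l\,EF(W_0^{\theta_n},g_0,\xi)+O_P(n^{1/2-\nu_0}), \tag{12}$$

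where $\xi\sim N(0,s^2T_0EV_t^2)$ is independent of $g$, and $\nu_0>0$ does not depend on $F$.

Compute $W_k$ after setting $f_j=0$ for $|j-k|>L$. By (6), this changes it by $O(n^{-K})$ in $L^1$, both for $G$ and for $g$. Discard the $O(L)$ indices whose windows leave $\mathcal K$. Call the remaining summands $F_k$, their Gaussian counterparts $F_k^g$, and put $\bar F=EF_k^g$.

Since $W\le f$, the coupling gives w.o.p.

$$|F_k|,\,|F_k^g|\le I_k,\qquad |F_k-F_k^g|\le Cn^{-\nu}I_k,\qquad I_k=1\{g_k\ge\theta_n-2/\log n\}.$$

For $|j-k|>3L$, we couple both windows at once with independent Gaussian parts. This yields

$$E(F_j-\bar F)(F_k-\bar F)=O(n^{-\nu}P_n^2+n^{-K}).$$

For the other pairs the expectation is $O(P_n+n^{-K})$. Summing over all pairs gives $O(n^{-\nu}l^2P_n^2+LlP_n+1)$, which proves (12).

Apply (12) to $W_k^+$, $W_k^+G_k$ and $W_k^+H_k$, after clipping each factor at a power of $\log n$ and rescaling. With part 2 of Lemma 2, this gives the first three sums. The fourth follows from $U^\top TU=\sum_kU_k(G_k-\theta_n)$.

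For the counts, bound the indicator above and below by piecewise linear functions of slope $n^\nu$, where $\nu<\nu_0$. Then apply (12), part 3 of Lemma 2 and (7). ∎

**Lemma 5.** *If $M$ is local and centred, then $\max_{1\le t\le n}|(U*M)_t|\prec\|M\|_\infty n^{(1-\eta)/2}$.*

*Proof.* Let $G^{(t)}$ be $G$ without the summands at distance less than $B$ from $t$, and let $U^{(t)}=U(G^{(t)}-\theta_n)$. By Lemma 3, $\|G-G^{(t)}\|_\infty\prec n^{-\eta/2}$. So with probability tending to one, every $U^{(t)}$ is supported in $\mathcal N$. Complementarity and (1) give

$$\tfrac14\|U-U^{(t)}\|_2^2\le(U-U^{(t)})^\top(G-G^{(t)}).$$

Two applications of Cauchy–Schwarz yield

$$\|U-U^{(t)}\|_1\le4|\mathcal N|\,\|G-G^{(t)}\|_\infty\prec n^{(1-\eta)/2}.$$

The vector $U^{(t)}$ is independent of $(M_{t-k})_{1\le k\le l}$. Applying (10) conditionally gives

$$|(U^{(t)}*M)_t|\prec\|M\|_\infty\|U^{(t)}\|_2\prec\|M\|_\infty n^{1/4}.$$

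As $\eta\le1/2$, the claim follows. ∎

### 7.4 Proof of Theorem 1

We prove the assertions for residuals $\hat\varepsilon_t=\varepsilon_t-X_t^\top b$, uniformly over all NNLS minimisers and over

$$\|b\|\le n^{-1/2}\log n. \tag{13}$$

Section 7.5 shows that, with probability tending to one, every iterate has residuals of this form.

**Step 1: the residuals.** Put $\hat y_t=\hat x_t-\mu$ and $\Delta_t=\hat y_t-\tilde y_t$. With the sums in the norms extended to $-l<t\le n$,

$$\|\Delta\|_{n,4}\prec n^{-1/2},\qquad \max_t|\Delta_t|\prec n^{-1/4},\qquad \|\Delta+b^\top\tilde\psi\|_{n,2}=o_*(n^{-1/2}). \tag{14}$$

The first bound follows from (8) and $|\hat x_t-x_t|\le C\|b\|(|\varepsilon_t|+\|X_t\|)^\delta$. It implies the second.

For the third, $|\hat x_t-x_t+b^\top\psi_t|$ is at most $C|X_t^\top b|^\delta$ if $\delta>1$. If $\delta=1$, it is at most $2|X_t^\top b|^{1+\nu}|\varepsilon_t|^{-\nu}$. Now use (a), (b) and (8).

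Suppose that $V$ is local and that $EV_{t-j}\tilde\psi_{t-k}=O(n^{-1/2})$ for the pairs $0\le j,k\le l$ under consideration. Then (14) and Lemma 3 give

$$n^{-1/2}\sum_tV_{t-j}\Delta_{t-k}=o_*(1). \tag{15}$$

By (9), this applies to the local version of a martingale difference when $j<k$. By independence, it applies to $\tilde y$ when $j\ge k+L$.

**Step 2: preliminary bounds.** Let $\hat a=(\hat a_k)_{k=1}^l$ and $a^L_k=a_k1\{1\le k\le L\}$. Define

$$\hat U=\sqrt n(\hat a-a^L),\qquad \hat c=\hat a_0-\mu\Big(1-\sum_{k\ge1}\hat a_k\Big),\qquad \hat u=\hat y-a^L*\hat y .$$

Then

$$\hat x_t-\hat h_t=\hat u_t-\hat c-n^{-1/2}(\hat U*\hat y)_t,\qquad \hat u_t=\tilde u_t+\Delta_t-(a^L*\Delta)_t+O_\prec(n^{-3/4}). \tag{16}$$

Let $\bar u$ and $\bar y_k$ be the averages of $\hat u_t$ and $\hat y_{t-k}$. Both are $O_\prec(n^{-1/2})$. Set

$$\hat G_k=\frac1{s^2\sqrt n}\sum_t\hat u_t\hat y_{t-k},\qquad \hat T_{jk}=\frac1{s^2n}\sum_t\hat y_{t-j}\hat y_{t-k}.$$

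Lemma 3, (9), (14) and (15) give

$$\max_{k\le l}|\hat G_k|\prec1,\qquad \max_{k\in\mathcal K}|\hat G_k-G_k|=o_*(1),\qquad \|\hat T-T\|=o_*(1), \tag{17}$$

where $T$ is restricted to $\{1,\dots,l\}$. The last bound uses part 3 of Lemma 3 with $V=1$, together with $\|w*\Delta\|_{n,2}\prec\sqrt{l/n}\,\|w\|_2$.

The vector $\hat h$ is the projection of $\hat x$ onto a convex cone, so $\|\hat h\|_{n,2}\le\|\hat x\|_{n,2}\prec1$. Its average is $\hat a_0+\sum_k\hat a_k(\mu+\bar y_k)$. By non-negativity, $\hat a_0+\|\hat a\|_1\prec1$.

Comparison with the feasible point $\hat c=0$, $\hat U=0$ now gives

$$\|\hat c+n^{-1/2}\hat U*\hat y\|_{n,2}^2\le2\hat c\bar u+2s^2n^{-1}\hat U^\top\hat G\prec n^{-1/2}.$$

Taking the average of the vector on the left, and then using (17), we obtain

$$\hat c\prec n^{-1/4},\qquad \|\hat U\|_2\prec n^{1/4},\qquad \|\hat U\|_1\prec\sqrt n. \tag{18}$$

By the definition of $\hat c$ and Lemma 4,

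$$n^{-1/2}\mathbf 1^\top(\hat U-U)=\omega_n-\hat a_0/\mu+o_*(1). \tag{19}$$

**Step 3: comparison of the optimality conditions.** Put

$$\hat\theta=-\frac\mu{s^2\sqrt n}\sum_t(\hat x_t-\hat h_t),\qquad \hat S_k=-\frac1{s^2\sqrt n}\sum_t(\hat x_t-\hat h_t)\hat x_{t-k}.$$

The Karush–Kuhn–Tucker (KKT) conditions state that $\hat\theta\ge0$, $\hat S\ge0$ and $\hat\theta\hat a_0=\hat S_k\hat a_k=0$. By (16),

$$\hat S_k=(\hat T\hat U)_k-\hat G_k+\hat\theta+s^{-2}\sqrt n\,\hat c\,\bar y_k .$$

On the coordinates $1,\dots,l$, (17) and (18) therefore give

$$\hat S-S=T(\hat U-U)+(\hat\theta-\theta_n)\mathbf 1+R^{(1)}+R^{(2)}, \tag{20}$$

with $\|R^{(1)}\|_\infty=o_*(1)$ and $\|R^{(2)}\|_2=o_*(n^{1/4})$. Here $R^{(2)}$ collects $(\hat T-T)\hat U$ and the first $2L$ coordinates of $-\hat G$. The inner product of $R^{(1)}+R^{(2)}$ with $U$, with $\hat U$, or with a restriction of either, is $o_*(\sqrt n)$. Note also that $\max_kS_k\prec1$.

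We first show that $\hat\theta\prec1$. If $\hat\theta>0$, then $\hat a_0=0$. The restriction $w$ of $\hat U$ to $\mathcal K$ then satisfies $\mathbf 1^\top w=(1-\rho+o_*(1))\sqrt n$ and $w^\top\hat S=0$. Multiplying (20) by $w$ proves the claim. Averaging (16) over $t$ now improves (18) to

$$\hat c\prec n^{-1/2}. \tag{21}$$

Next, multiply (20) by $\hat U-U$. On the left side,

$$(\hat U-U)^\top\hat S=-(\sqrt n\,a^L+U)^\top\hat S\le0,\qquad -(\hat U-U)^\top S\le\sum_{k\le L}|\hat U_k|S_k\prec n^{1/4}.$$

On the right side we use (19). Since $\theta_n\omega_n=\hat\theta\hat a_0=0$,

$$(\hat\theta-\theta_n)(\omega_n-\hat a_0/\mu)=\hat\theta\omega_n+\theta_n\hat a_0/\mu\ge0 .$$

With (1), this proves the first of the two bounds

$$\|\hat U-U\|_2=o_*(n^{1/4}),\qquad \|\hat U-U\|_1=o_*(\sqrt n). \tag{22}$$

If $\theta_n=0$, then $l=O(\sqrt n)$, and the second bound follows from the first.

If $\theta_n>0$, Cauchy–Schwarz gives the second bound on the set $\mathcal N\cup\{1,\dots,2L\}$. Off this set, $\hat U-U\ge0$. Since $\omega_n=0$, (19) bounds the sum of all coordinates from above by $o_*(\sqrt n)$. This completes the proof of (22).

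The formulas for $\hat a_0$ and $\sum_k\hat a_k$ follow from (19), (22) and Lemma 4.

**Step 4: the active lags.** We have

$$(\theta_n-\hat\theta)^+=o_*(1). \tag{23}$$

This is trivial if $\theta_n=0$. Otherwise $\mathbf 1^\top U=(1-\rho+o_*(1))\sqrt n$, and (20) and (22) give

$$0\le U^\top\hat S=(\hat\theta-\theta_n)\mathbf 1^\top U+o_*(\sqrt n).$$

If $\liminf l/\sqrt n>c^*$, continuity of $m$ gives $\liminf\theta_n>0$. Then (23) forces $\hat\theta>0$, and hence $\hat a_0=0$.

Take $\nu$ sufficiently small and $k\in\mathcal K$. If $W_k>n^{-\nu}$ but $\hat a_k=0$, then $|\hat U_k-U_k|>n^{-\nu}$. If $W_k\le-n^{-\nu}$ but $\hat a_k>0$, then $\hat S_k-S_k\le-n^{-\nu}$. In that case (20) and (23) give

$$\big(T(\hat U-U)+R^{(2)}\big)_k\le-n^{-\nu}/2 .$$

By the $\ell^2$ bounds, each case occurs for $o_*(\sqrt n)$ indices. Lemma 4 now yields $\hat d=d_n+o_*(\sqrt n)$.

**Step 5: the volatilities.** Decompose $D=\hat h-h$ as $D^{(1)}+D^{(2)}+D^{(3)}$, where

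$$D^{(1)}=\frac{U*\tilde y}{\sqrt n},\qquad D^{(2)}=\frac{(\hat U-U)*\tilde y}{\sqrt n},\qquad D^{(3)}=\hat c+\hat a*\Delta+O_\prec(n^{-3/4}). \tag{24}$$

By (14) and (21), $\|D^{(3)}\|_{n,4}\prec n^{-1/2}$. By Lemma 3 and (22), $\|D^{(2)}\|_{n,2}=o_*(n^{-1/4})$. Hence

$$\sum_tD_t^2=s^2U^\top TU+o_*(\sqrt n),$$

and Lemma 4 gives the stated formula. If $\varepsilon_t$ is bounded, then so is $\tilde y_t$. In that case Lemma 5, (14) and (22) give $\max_t|D_t|=o_*(1)$, as remarked in Section 4.

For the lower bound, let $\mu_1=E\min(x_t,1)\in(0,\mu]$. Since $\max_tx_t\prec n^{1/r}$, (14) and (18) give

$$\hat h_t=\hat a_0+(h_t-a_0)+\sum_{k\in\mathcal K}\hat a_kx_{t-k}+o_*(1).$$

Bound $x_{t-k}$ from below by $\min(x_{t-k},1)$. By (22) and Lemmas 4 and 5, the last sum is at least $\mu_1(1-\rho-\omega_n)+o_*(1)$, uniformly in $t$. As $\hat a_0=\mu\omega_n+o_*(1)$,

$$\hat h_t\ge h_t-a_0+\frac{\mu_1}{\mu}a_0+o_*(1).$$

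Since $h_t\ge a_0$, we can take $c_0=\mu_1/(2\mu)$. ∎

### 7.5 Proof of Theorem 2

We continue to work uniformly over (13). Up to a constant factor, which only rescales $\lambda_n$, the next weights are $\hat\sigma_t^{-2}=\sigma_t^{-2}(1+D_t/h_t)^{-2/\delta}$. Put $\varphi(z)=(1+z)^{-2/\delta}-1+2z/\delta$. The weighted score is

$$\mathcal S=\frac1{\sqrt n}\sum_t\frac{X_t\varepsilon_t}{\hat\sigma_t^2}=\frac1{\sqrt n}\sum_t\Xi_t-\frac2{\delta\sqrt n}\sum_t\frac{\Xi_t}{h_t}D_t+\frac1{\sqrt n}\sum_t\Xi_t\,\varphi(D_t/h_t). \tag{25}$$

We treat one coordinate at a time. By (8), replacing a multiplier by its local version costs $o_*(1)$.

**Step 1: the linear term.** Let $V$ be a coordinate of $\Xi/h$, and use (24). By Lemma 3 and (9), $n^{-1/2}\sum_t\tilde V_t\tilde y_{t-k}\prec1$ for $1\le k\le l$. So $D^{(2)}$ contributes $o_*(1)$, by (22). The term $D^{(3)}$ contributes $o_*(1)$, by (15) and (21).

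For $D^{(1)}$, apply Lemma 4 with $H$ built from $V-s^{-2}E(V_tu_t)u$. This gives

$$\frac1{\sqrt n}\sum_t\tilde V_tD_t^{(1)}=\frac1{\sqrt n}\sum_kU_k\big(E(V_tu_t)G_k+H_k\big)=E(V_tu_t)\frac{d_n}{\sqrt n}+o_*(1).$$

Since $u_t/h_t=|Z_t|^\delta/\gamma-1$, we have $\frac2\delta E(\Xi_tu_t/h_t)=J\chi$.

**Step 2: the remainder.** For a centred local version $M$, let $M^\flat$ be $M$ clipped at $\pm n^{\eta/4}$ and recentred, and let $M^\sharp=M-M^\flat$. The $r$-th moment of $M$ is bounded and $1/r<(1-\eta)/4$. Hence $n^\nu M^\sharp$ is local for small $\nu$.

Define

$$[D]^2=\frac1{\sqrt n}\sum_t|\tilde\Xi_t|D_t^2,\qquad D^\flat=\frac{U*\tilde y^\flat}{\sqrt n}.$$

Part 2 of Lemma 3, together with Lemma 4 and (22), gives

$$[D^\flat]\prec1,\qquad [D^{(1)}-D^\flat]=o_*(1),\qquad [D^{(2)}]=o_*(1).$$

Moreover, $[D^{(3)}]^2\le\sqrt n\|\tilde\Xi\|_{n,2}\|D^{(3)}\|_{n,4}^2\prec n^{-1/2}$. Thus $[D-D^\flat]=o_*(1)$. By Lemma 5, $\max_t|D_t^\flat|\prec n^{-\eta/4}$.

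On $[c_0-1,\infty)$ we have $|\varphi(z)-\varphi(z')|\le C|z-z'|(|z|+|z'|)$. By Cauchy–Schwarz we may therefore replace $D$ by $D^\flat$ in the last term of (25). Taylor's formula reduces this term to

$$\frac{\varphi''(0)}{2\sqrt n}\sum_tM_t(D_t^\flat)^2+o_*(1),$$

where $M$ is the local version of the centred process $\Xi/h^2$.

The part with $M^\sharp$ is $o_*(1)$, by part 2 of Lemma 3. For deterministic $w$ supported in $\mathcal K$, independence gives $E[M_t^\flat(w*\tilde y^\flat)_t^2]=0$. Part 3 of Lemma 3 is uniform in $w$, so we may insert $w=U/\sqrt n$. The part with $M^\flat$ is then

$$O_\prec\big(\sqrt n\;n^{\eta/4}\,n^{-\eta/2}\,\|U\|_2^2/n\big)=O_\prec(n^{-\eta/4}).$$

We have shown that

$$\mathcal S=\frac1{\sqrt n}\sum_t\Xi_t-\frac{d_n}{\sqrt n}J\chi+o_*(1). \tag{26}$$

**Step 3: weighted averages.** For fixed $p>0$, the lower bound on $\hat h_t$ gives $|(\hat h_t/h_t)^{-p}-1|\le C|D_t|$. Section 7.4 and (4) give $\|D\|_{n,2}=O_P(n^{-1/4})$. In addition,

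$$\big|\hat\varepsilon_t|\hat\varepsilon_t|^\delta-\varepsilon_t|\varepsilon_t|^\delta\big|\le C\|b\|\,\|X_t\|(|\varepsilon_t|+\|X_t\|)^\delta .$$

Consider the three sums in (2), each normalised by $n$, with $\hat X_t=X_t$. By Cauchy–Schwarz and (b), they change by $o_*(1)$ when $\hat h_t$ and $\hat\varepsilon_t$ are replaced by $h_t$ and $\varepsilon_t$. The resulting averages are within $o_*(1)$ of their means, by Lemma 3, (8) and (9). The powers of $\gamma^{1/\delta}$ cancel in the product, and so

$$\hat J:=\frac1n\sum_t\frac{X_tX_t^\top}{\hat\sigma_t^2}=J+o_*(1),\qquad \hat\chi=\chi+o_*(1). \tag{27}$$

**Step 4: the lasso step.** Consider the candidate with zero irrelevant coordinates and relevant part $\beta^0(1)+b^+$, where

$$\sqrt n\,b^+=\hat J^{-1}\Big(\mathcal S-\frac{\lambda_n}{2\sqrt n}\big(v_{n,j}\operatorname{sign}\beta_j^0\big)_{j\le q}\Big).$$

By (e), (26) and (27), it satisfies the expansion (3). By (4) and (7), $\|b^+\|=O_P(\sqrt{\log n/n})$. So with probability tending to one, $b^+$ satisfies (13) and the candidate has the correct signs. The KKT equations for $j\le q$ then hold by construction.

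For $j>q$,

$$\Big|\sum_t\frac{X_{j,t}(\varepsilon_t-X_t^\top b^+)}{\hat\sigma_t^2}\Big|\le\Big|\sum_t\frac{X_{j,t}Z_t}{\sigma_t}\Big|+Cn\|X_j\|_{n,4}\big(\|Z\|_{n,4}\|D\|_{n,2}+\|X\|_{n,2}\|b^+\|\big).$$

By (d), the second term is $O_P(n^{3/4})$, uniformly in $j$.

For the first term, recall from Bercu and Touati (2008) that martingale differences $\xi_t$ with finite conditional variances satisfy

$$E\exp\Big(z\sum_t\xi_t-\frac{z^2}2\sum_t\big(\xi_t^2+E(\xi_t^2\mid\mathcal F_{t-1})\big)\Big)\le1\qquad\text{for all real }z .$$

Take $\xi_t=X_{j,t}Z_t/\sigma_t$ and $z=\pm n^{-1/4}$. The second sum in the exponent is $O_P(n)$ uniformly in $j$. By (d) and a union bound, the first term is also $O_P(n^{3/4})$, uniformly in $j$.

By (e), the KKT inequalities for $j>q$ thus hold strictly. As $\hat J$ is invertible, the candidate is the unique lasso solution.

For the first iteration, apply the same argument with constant weights and $\xi_t=X_{j,t}\varepsilon_t$. It shows that $\beta^{[1]}$ has the correct signs and an error of order $O_P(n^{-1/2})$. All later bounds are uniform over (13), on events that do not depend on $i$. Induction therefore proves sign consistency, Theorem 1 and (3) for all iterations simultaneously.

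Finally, $\Xi_t$ is a stationary ergodic martingale difference with covariance $J$. So the first term on the right of (3) converges to $N(0,J^{-1})$. Statement 1 follows from (4), and statement 2 from (5). Theorem 1, (7) and (27) give $(\hat d\hat\chi-d_n\chi)/\sqrt n=o_*(1)$, which proves statement 3. ∎
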